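# Multi-layered Network Exploration via Random Walks: Near-Optimal Regret with One Term per Layer

Claude

*Autonomous unpublished manuscript*

## Abstract

In multi-layered network exploration (MuLaNE), a learner repeatedly divides $B$ random-walk steps among $m$ unknown, overlapping layers on $n$ nodes and collects the weights of the distinct nodes visited. Existing regret bounds pay separately for every layer, node and budget level. The best of them is $\tilde O(n\sqrt{mBT})$ over $T$ rounds, and Liu et al. (2021) asked whether this redundancy can be removed. We give an algorithm with regret $\tilde O(\min\{n,B\}\sqrt{mT})$ whose distribution-dependent bound has a single term per layer. It works with any offline approximation oracle, keeps the oracle's ratio, and calls it only $\tilde O(m)$ times. We also prove lower bounds for the exact regret. They match both upper bounds up to logarithmic factors, and match the distribution-dependent bound up to a constant when $B\le n$.

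## 1 Introduction

Random walks are a standard way to search a network whose structure is not known in advance. Often several networks are available at once. A peer may look for files in several peer-to-peer systems, and a reader may browse several social platforms. The same content can appear in more than one of them, so the value of exploring one network depends on how much the others are explored.

Liu et al. (2021) formalized this situation as the MuLaNE problem. There are $m$ layers on $n$ weighted nodes, and each layer has its own random walker. The task is to split $B$ steps among the walkers so as to maximize the expected weight of the distinct nodes visited. In the online version, the layers and weights are unknown and must be learned from the trajectories over $T$ rounds.

For overlapping layers, their algorithm CUCB-MAX treats each triple (layer, node, budget level) as a base arm, and its regret bound (their Theorem 3) sums over all these arms. They observed that the arms are correlated, and left open how to reduce their number and tighten the bound. Later work improved the coefficient of each term but kept the sum.

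Two obstacles stand in the way. First, a long walk reveals all shorter walks, but an optimistic learner may try budget levels in increasing order and gain nothing from this. Deliberately trying the longest useful walks is difficult, because the layers compete for budget and the offline problem can only be solved approximately. Second, a bound independent of $n$ cannot rely on an accurate estimate for each node.

We make three contributions, summarized in Table 1. (1) We show how to plan exploration with an approximation oracle by adding one artificial node to its input. (2) We prove that $\tilde O(B^2/\varepsilon^2)$ walks per layer determine the rewards of all allocations to within $\varepsilon$, however many nodes there are. (3) We derive regret bounds with one term per layer, together with nearly matching lower bounds. This answers the question of Liu et al. (2021).

**Table 1.** Leading regret terms for overlapping MuLaNE when every layer may receive the whole budget. The gaps are defined in Section 2 and satisfy $\Delta^i=\min_b\Delta^{i,b}$. The last two columns omit logarithmic factors.

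| Algorithm | Distribution-dependent | Distribution-independent | Oracle calls |
|---|---|---|---|
| CUCB-MAX (Liu et al., 2021) | $\sum_{i,b} mn^2\log T/\Delta^{i,b}$ | $mn\sqrt{BT}$ | $T$ |
| BCUCB-T (Liu et al., 2022; 2023) | $\sum_{i,b} n^2\log(mn)\log T/\Delta^{i,b}$ | $n\sqrt{mBT}$ | $T$ |
| **PEP (Theorem 1)** | $\sum_i \min\{B^2,n^2\log 2m\}\log(2mBT)/\Delta^i$ | $\min\{n,B\}\sqrt{mT}$ | $m$ |
| **Lower bound (Theorem 2)** | $\sum_i \min\{B^2,n^2\}\log T/\Delta^i$ | $\min\{n,B\}\sqrt{mT}$ | |

### 1.1 Related Work

CUCB-MAX builds on the combinatorial bandit framework of Chen et al. (2016). The best previous bounds we know for overlapping MuLaNE are those of BCUCB-T (Liu et al., 2022; 2023), which extends the variance-aware method of Merlis and Mannor (2019). Liu et al. (2024) study vector-valued arms. For a coverage problem that corresponds to one step per layer, they save a further factor $\tilde O(\sqrt{n/B})$, but their bound still grows with $n$.

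Observing all prefixes of a walk is a form of one-sided feedback. For a single ordered set of arms, Zhao and Chen (2019) play the most informative arm not yet eliminated, and Section 4.2 follows this principle. Wen (2025) and Wen et al. (2025) treat combinatorial bandits with graph feedback and linear rewards. Agarwal et al. (2024), Hu and Ghuge (2026), and Zhuo and Nagarajan (2026) learn monotone stochastic problems whose items are independent real-valued variables. In MuLaNE, the reward is nonlinear and the outcome of a layer is a whole trajectory.

The closest algorithm to ours is that of Xu and Li (2021), for linear semi-bandits with an approximation oracle. We borrow their key invariant: either the optimal action is still being explored, or an action meeting the approximate benchmark has already been stored. They explore each base arm separately and need an oracle that can force a given arm into the solution. Our algorithm requires neither. Kim et al. (2025) also reduce oracle calls in semi-bandits. Bounding inverse observation frequencies, as in Section 4.3, is a familiar goal in contextual bandits (Agarwal et al., 2014), and our procedure for it is a multiplicative-weights method (Arora et al., 2012).

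Section 2 gives the model. Section 3 presents two reward estimators, and Section 4 shows how to collect the samples they need. Section 5 states the algorithm and the regret bounds, and Section 6 concludes. All proofs appear in the supplementary material.

## 2 Problem Settings

**Basic Notations.** The node set $\mathcal V$ has at most $n$ elements, and node $u$ has weight $\sigma_u\in[0,1]$. Each layer $i\in[m]$ is a weighted digraph on a subset of $\mathcal V$, with a starting distribution and a budget cap $c_i$. Without loss of generality, $1\le c_i\le B\le\sum_j c_j$. Write $|\boldsymbol k|=\sum_i k_i$ and $\operatorname{supp}\boldsymbol k=\{i:k_i\ge1\}$. For $\boldsymbol d\le\boldsymbol c$, let
$$\mathcal K(\boldsymbol d)=\{\boldsymbol k\in\mathbb Z_{\ge0}^m:\boldsymbol k\le\boldsymbol d,\ |\boldsymbol k|\le B\}.$$
The feasible allocations are $\mathcal K(\boldsymbol c)$. An allocation is *full* if $|\boldsymbol k|=B$.

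**Reward Function.** Under allocation $\boldsymbol k$, walker $i$ takes $k_i$ steps, with its starting node counted as the first. Walks are independent across layers and rounds. Let $P_{i,u}(b)$ be the probability that walker $i$ visits $u$ within $b$ steps. It is nondecreasing in $b$, and $\sum_uP_{i,u}(b)\le b$. The expected reward is
$$r(\boldsymbol k)=\sum_u\sigma_u\Big(1-\prod_i\big(1-P_{i,u}(k_i)\big)\Big).\tag{1}$$
Fix an optimal allocation $\boldsymbol k^*$ and put $r^*=r(\boldsymbol k^*)\le\min\{n,B\}$.

**Offline Oracle.** A *coverage function* is any function of the form (1) with nonnegative weights and nondecreasing $[0,1]$-valued tables $P_{i,u}(\cdot)$ that vanish at $0$. Given a coverage function $F$ and caps $\boldsymbol d$, a *$\xi$-oracle* returns $\boldsymbol k\in\mathcal K(\boldsymbol d)$ with $F(\boldsymbol k)\ge\xi\max_{\mathcal K(\boldsymbol d)}F$. Here $\xi\in(0,1]$ is a known constant.

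Up to rescaling the weights, this is the oracle that CUCB-MAX uses. The polynomial-time procedures BEG and BEGE of Liu et al. (2021) give $\xi\approx0.357$ and $\xi=1-1/e$, respectively. Enumeration gives $\xi=1$.

**Online Setting.** The learner knows $m,n,B,\boldsymbol c$ and $T$. In round $t$ it plays $\boldsymbol k_t$, then sees the trajectories and the weights of the visited nodes. Its regret is
$$\operatorname{Reg}(T)=\xi Tr^*-\mathbb E\sum_{t=1}^Tr(\boldsymbol k_t).$$
Following Liu et al. (2021), let $\Delta_{\boldsymbol k}=\max\{0,\xi r^*-r(\boldsymbol k)\}$ and
$$\Delta^{i,b}=\min\{\Delta_{\boldsymbol k}:\boldsymbol k\text{ full},\ k_i=b,\ \Delta_{\boldsymbol k}>0\},$$
with $\min\emptyset=\infty$. This is their $\Delta_{\min}^{i,u,b}$, which does not depend on $u$. We set $\Delta^i=\min_{b\in[c_i]}\Delta^{i,b}$, and let $\Delta_{\max}$ be the largest gap of a full allocation.

**Parameters.** Throughout,
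$$\iota=\ln(2mB^2T^2),\qquad N=\lceil64\iota\rceil,\qquad L=\lceil\log_2m\rceil+2.$$
We call the network *large* if $B^2\le n^2L$, and then put $R=B$. Otherwise it is *small* and $R=n$. A small network has $n<B$.

## 3 Estimating the Bipartite Coverage Model

Both estimators below are coverage functions, so they can be passed to the oracle. Both give probability zero to unvisited nodes, so they never need an unobserved weight.

**Large networks.** Here individual visiting probabilities may be too small to estimate. The empirical reward is nevertheless accurate for all allocations at once.

**Lemma 1.** *Fix $\boldsymbol d\le\boldsymbol c$. For each layer with $d_i\ge1$, take $M$ walks of length $d_i$, all independent. Let $\hat P_{i,u}(b)$ be the fraction of the walks in layer $i$ that visit $u$ within $b$ steps, and let $\hat r$ be (1) with $\hat P$ in place of $P$. With probability at least $1-T^{-2}$,*
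$$|\hat r(\boldsymbol k)-r(\boldsymbol k)|\le4B\sqrt{\iota/M}\qquad\text{for all }\boldsymbol k\in\mathcal K(\boldsymbol d).$$

A direct union bound over allocations, or a sum of the errors of individual layers, loses a polynomial factor. The proof instead groups layers with comparable budgets.

**Small networks.** Suppose we have independent walks whose lengths were fixed in advance. Let $M_i(b)$ count the walks in layer $i$ of length at least $b$, and let $\hat P_{i,u}(b)$ be the fraction of these that visit $u$ within $b$ steps. For $0<\gamma\le1/8$, define
$$\underline P_{i,u}(b)=\max_{1\le j\le b}\Big((1-\gamma)\hat P_{i,u}(j)-\frac{\iota}{\gamma M_i(j)}\Big)_+,\qquad \underline P_{i,u}(0)=0.\tag{2}$$
Terms with $M_i(j)=0$ are zero. The running maximum restores monotonicity, as in CUCB-MAX. Let $\underline r$ be (1) with $\underline P$ in place of $P$.

**Lemma 2.** *Suppose $n\le B$. With probability at least $1-T^{-2}$, every feasible $\boldsymbol k$ satisfies*
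$$r(\boldsymbol k)\ \ge\ \underline r(\boldsymbol k)\ \ge\ r(\boldsymbol k)-2\gamma n-\frac{2n\iota}{\gamma}\sum_{i\in\operatorname{supp}\boldsymbol k}\frac1{M_i(k_i)}.$$

## 4 Offline Planning of Exploration

We need an accurate estimate at the unknown allocation $\boldsymbol k^*$, while playing only allocations with small gaps. This section constructs a list of such allocations using oracle calls alone.

### 4.1 Probing the Oracle

A *state* consists of a coverage function $f$, caps $\boldsymbol d$, an accuracy $\varepsilon>0$, a stored allocation $\boldsymbol g$, and a number $U$.

**Definition 1.** *A state is sound if:*

- *(S1) $U\le r(\boldsymbol g)$, and $f(\boldsymbol k)\le r(\boldsymbol k)+\varepsilon$ for all $\boldsymbol k\in\mathcal K(\boldsymbol d)$;*
- *(S2) whenever $U<\xi r^*$, we have $\boldsymbol k^*\le\boldsymbol d$ and $f(\boldsymbol k^*)\ge r^*-\varepsilon$.*

A probe adds one artificial node of weight $8\varepsilon/\xi$. Its visiting probabilities are nondecreasing tables $q_i(\cdot)\in[0,1]$ of our choice, with $q_i(0)=0$. Allocation $\boldsymbol k$ covers this node with probability $h_q(\boldsymbol k)=1-\prod_i(1-q_i(k_i))$.

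> **Algorithm 1: PROBE$(q)$**
> 1. Call the oracle on $F=f+(8\varepsilon/\xi)h_q$ with caps $\boldsymbol d$, obtaining $\boldsymbol k$.
> 2. If $f(\boldsymbol k)-\varepsilon>U$, set $U\leftarrow f(\boldsymbol k)-\varepsilon$ and $\boldsymbol g\leftarrow\boldsymbol k$.
> 3. If $F(\boldsymbol k)\ge U+3\varepsilon$, **accept** $\boldsymbol k$. Otherwise **reject**.

**Lemma 3.** *(a) In any state, an accepted $\boldsymbol k$ has $h_q(\boldsymbol k)\ge\xi/4$.*

*Now start from a sound state and make any sequence of probes, the first with $q=0$. After each probe the state is sound, and:*

*(b) $\Delta_{\boldsymbol g}\le2\varepsilon$, and an accepted $\boldsymbol k$ has $\Delta_{\boldsymbol k}\le8\varepsilon/\xi$;*

*(c) if the probe rejected and $U<\xi r^*$, then $h_q(\boldsymbol k^*)<1/2$.*

### 4.2 Large Networks

The procedure SEARCH runs one binary search for each layer $i$, starting from $\mathrm{lo}=0$ and $\mathrm{hi}=d_i+1$. While $\mathrm{hi}-\mathrm{lo}>1$, it takes $b=\lfloor(\mathrm{lo}+\mathrm{hi})/2\rfloor$ and probes with $q_i(j)=\mathbb I\{j\ge b\}$ and all other tables zero. If $\boldsymbol k$ is accepted, it sets $\mathrm{lo}\leftarrow b$ and $\boldsymbol k^{(i)}\leftarrow\boldsymbol k$. Otherwise it sets $\mathrm{hi}\leftarrow b$.

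Let $d_i'$ be the final value of $\mathrm{lo}$. The output list $S$ contains $N$ copies of $\boldsymbol k^{(i)}$ for each $i$ with $d_i'\ge1$.

**Lemma 4.** *If $d_i'\ge1$, then $k_i^{(i)}\ge d_i'$. For every $I\subseteq[m]$, at most $N|I|$ entries of $S$ have support contained in $I$. In the setting of Lemma 3(b)–(c), if $U<\xi r^*$ when SEARCH ends, then $\boldsymbol k^*\le\boldsymbol d'$.*

### 4.3 Small Networks

Lemma 2 asks for more: a small *sum* of inverse sample counts. To obtain it, we let budget levels bid for observation. Keep a bid $a_{i,b,\lambda}$ for each $i\in[m]$, $b\in[c_i]$ and scale $\lambda\in\{1,2,4,\dots,2^{L-1}\}$. Put
$$\beta_i(b)=\sum_{j\le b}\sum_\lambda a_{i,j,\lambda},\qquad \beta(\boldsymbol k)=\sum_i\beta_i(k_i).$$

> **Algorithm 2: AUCTION**
> 1. Set every bid to $1/B$, and let $S$ be the empty list.
> 2. Repeat until $J=20mN$ probes have rejected:
>    - Run PROBE$(q)$ with $q_i(b)=\beta_i(b)/(m+\beta_i(b))$.
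>    - If it accepts $\boldsymbol k$, append $\boldsymbol k$ to $S$ and halve every $a_{i,b,\lambda}$ with $b\le k_i$.
>    - If it rejects, simultaneously multiply by $1+1/\lambda$ every $a_{i,b,\lambda}$ with $\beta_i(b)\le\lambda$.
> 3. Return $S$.

Let $C_i(b)$ be the number of entries $\boldsymbol k$ of $S$ with $k_i\ge b$.

**Lemma 5.** *For every $I\subseteq[m]$, at most $168LN|I|/\xi$ entries of $S$ have support contained in $I$. In particular, AUCTION terminates. In the setting of Lemma 3(b)–(c), if $U<\xi r^*$ when AUCTION ends, then*
$$\sum_{i\in\operatorname{supp}\boldsymbol k^*}\frac1{C_i(k_i^*)}\le\frac1N.$$

## 5 Online Learning for MuLaNE

### 5.1 Online Algorithm for Overlapping MuLaNE

Algorithm 3 alternates planning and sampling, and halves $\varepsilon$ after each phase.

> **Algorithm 3: Phased Exploration with Probes (PEP)**
>
> Initialize $f\equiv0$, $\boldsymbol d=\boldsymbol c$, $\boldsymbol g=\boldsymbol0$ and $U=0$. For $s=0,1,2,\dots$, stopping after $T$ rounds:
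> 1. Set $\varepsilon=\varepsilon_s=R2^{-s}$ and run PROBE$(0)$.
> 2. Obtain $S$ from SEARCH if the network is large, and from AUCTION if it is small.
> 3. Play each entry of $S$ for $4^s$ rounds, then play $\boldsymbol g$ for $4^sN$ rounds. To play $\boldsymbol k$, use any full feasible allocation $\bar{\boldsymbol k}\ge\boldsymbol k$ and keep the first $k_i$ steps of walk $i$.
> 4. *Large network:* set $\boldsymbol d\leftarrow\boldsymbol d'$ and $f\leftarrow\hat r$. For layer $i$, use the $4^sN$ walks just obtained from its own allocation $\boldsymbol k^{(i)}$.
> 5. *Small network:* set $f\leftarrow\underline r$, using the walks just obtained from $S$ and $\gamma=2^{-s}/8$.

**Regret Analysis.** Let $\kappa=2$ for a large network and $\kappa=169L/\xi$ for a small one. Define
$$H=\frac{128\,\kappa NR^2}{\xi^2}=O\Big(\xi^{-3}\min\{B^2,\ n^2\log 2m\}\log(2mBT)\Big).$$

**Theorem 1.** *With any $\xi$-oracle and on every instance, Algorithm 3 satisfies both*
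$$\operatorname{Reg}(T)\le\sum_{i=1}^m\frac{H}{\Delta^i}+\Delta_{\max}\qquad\text{and}\qquad\operatorname{Reg}(T)\le2\sqrt{HmT}+\Delta_{\max}.$$
*It makes $O(\xi^{-1}m\log(2m)\log(2mBT)\log(2T))$ oracle calls, and its other computations take polynomial time.*

**Remark 1.** Every finite gap is at most $R$, so $\Delta_{\max}$ is dominated by the first term in each bound. Also, $\sum_i1/\Delta^i$ keeps only one term per layer from $\sum_{i,b}1/\Delta^{i,b}$. Hence, for $T\ge mB$, the first bound is at most a constant times either earlier bound in Table 1, on every instance. Ignoring logarithms, the second bound improves on BCUCB-T by a factor $\sqrt B\max\{1,n/B\}$.

**Remark 2.** With BEGE as the oracle, PEP runs in polynomial time and has $(1-1/e)$-regret $O(B\sqrt{mT\log(2mBT)})$, whatever the number of nodes. For $c_i=B$, Liu et al. (2021) obtained regret of order $\tilde O(B\sqrt{mT})$ only for non-overlapping layers.

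**Remark 3.** Knowledge of $T$ is not essential. Restart PEP with horizons $T_0=2mB$ and $T_{j+1}=T_j^2$. The proof applies to any initial segment of a run, and $\sum_j\log T_j=O(\log(2mBT))$ over the runs started. Both regret bounds therefore keep their order, the second by the Cauchy–Schwarz inequality.

### 5.2 Regret Lower Bounds

Call a learner *consistent* if its exact regret is $o(T^a)$ on every instance, for every $a>0$.

**Theorem 2.** *Let $m,n,B\ge2$, $c_i=B$ and $\xi=1$, and put $\ell=\lfloor\min\{n,B\}/2\rfloor$.*

*(a) For every learner and every $T\ge m$, some instance has*
$$\operatorname{Reg}(T)\ge\frac{\ell\sqrt{(m-1)T}}{32e^3}.$$

*(b) There are instances with all $\Delta^i$ finite on which every consistent learner has*
$$\liminf_{T\to\infty}\frac{\operatorname{Reg}(T)}{\ln T}\ge\frac1{32e^4}\sum_{i=1}^m\frac{\ell^2}{\Delta^i}.$$

**Remark.** The minimax exact regret of MuLaNE is therefore $\tilde\Theta(\min\{n,B\}\sqrt{mT})$. The coefficient of $\sum_i\ln T/\Delta^i$ in Theorem 1 is optimal up to a constant when $B\le n$, and up to $O(\log m)$ otherwise. These optimality statements concern $\xi=1$. For $\xi<1$, a learner with unlimited computation can exceed the benchmark.

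## 6 Conclusions and Future Work

The regret of overlapping MuLaNE is governed by the number of layers and the range $\min\{n,B\}$ of the reward. The numbers of nodes and budget levels carry no further polynomial cost, even when the offline problem is only solved approximately.

Some logarithmic gaps remain, including the factor $\log m$ for small networks. Our results are theoretical and the constants are not optimized, so the practical performance of PEP is untested. It would also be interesting to handle correlated walkers, or learners that reallocate budget within a round.

# Supplementary Material

Section A proves the estimation lemmas and Section B the planning lemmas. Sections C and D prove Theorems 1 and 2.

## A Proofs for the Reward Estimators

### A.1 Facts

Let $Z$ be a bounded function of independent random variables $X_1,\dots,X_p$.

**Fact 1** (Efron–Stein; Boucheron et al., 2013, Theorem 3.1). *If $Z^{(j)}$ is obtained by replacing $X_j$ with an independent copy, then $\operatorname{Var}Z\le\frac12\sum_j\mathbb E(Z-Z^{(j)})^2$.*

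**Fact 2** (Bounded differences; ibid., Theorem 6.2). *If changing $X_j$ changes $Z$ by at most $v_j$, then $\Pr(Z>\mathbb EZ+t)\le\exp(-2t^2/\sum_jv_j^2)$ for all $t>0$.*

We also use $\phi(\boldsymbol p)=1-\prod_i(1-p_i)=\sum_ip_i\prod_{j<i}(1-p_j)$ on $[0,1]^m$. It is nondecreasing and 1-Lipschitz in each coordinate. The second expression gives $\phi(\boldsymbol p)\le\sum_ip_i$, and $\phi(t\boldsymbol p)\ge t\phi(\boldsymbol p)$ for $t\in[0,1]$.

### A.2 Proof of Lemma 1

Call a nonzero $\boldsymbol x\in\mathcal K(\boldsymbol d)$ a *block* if its nonzero entries all lie in one interval $[2^j,2^{j+1})$. For a block, put
$$Q_u(\boldsymbol x)=\phi\big((P_{i,u}(x_i))_i\big),\qquad \hat Q_u(\boldsymbol x)=\phi\big((\hat P_{i,u}(x_i))_i\big),\qquad z_u=\sigma_u\big(\hat Q_u(\boldsymbol x)-Q_u(\boldsymbol x)\big).$$
With $Y=\{y\in[0,1]^{\mathcal V}:\sum_uy_u\le B\}$, define
$$D(\boldsymbol x)=\max_{y\in Y}\Big|\sum_u(1-y_u)z_u\Big|.$$

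**Step 1: sensitivity.** Replace one walk in layer $i$. At most $x_i$ of the numbers $\hat P_{i,u}(x_i)$ increase and at most $x_i$ decrease, each by $1/M$. Each $\hat Q_u$ moves in the same direction by no more. For every $y\in Y$, the change in $\sum_u(1-y_u)z_u$ is thus a difference of two numbers in $[0,x_i/M]$. So both $\sum_uz_u$ and $D(\boldsymbol x)$ change by at most $x_i/M$.

**Step 2: expectation.** Independence across layers gives $\mathbb Ez_u=0$. Applying Fact 1 to the individual walks,
$$\mathbb E\Big(\sum_uz_u\Big)^2\le\sum_i\frac{x_i^2}{M}\le\frac{B|\boldsymbol x|}M.$$
Applying Fact 1 to the variables $(\hat P_{i,u}(x_i))_i$ for each fixed $u$,
$$\mathbb E\|z\|_2^2\le\sum_u\sum_i\operatorname{Var}\hat P_{i,u}(x_i)\le\sum_i\sum_u\frac{P_{i,u}(x_i)}M\le\frac{|\boldsymbol x|}M.$$
Every $y\in Y$ has $\|y\|_2\le\sqrt B$, so $D(\boldsymbol x)\le|\sum_uz_u|+\sqrt B\|z\|_2$. Hence $\mathbb ED(\boldsymbol x)\le2\sqrt{B|\boldsymbol x|/M}$.

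**Step 3: all blocks.** Suppose $\boldsymbol x$ has $w$ nonzero entries. Each is at most $2|\boldsymbol x|/w$, so $\sum_ix_i^2\le2|\boldsymbol x|^2/w$. By Fact 2, the inequality
$$D(\boldsymbol x)\le2\sqrt{B|\boldsymbol x|/M}+|\boldsymbol x|\sqrt{\iota/M}\tag{3}$$
fails with probability at most $e^{-w\iota}$. There are at most $(mB)^w$ blocks with $w$ nonzero entries, and $mBe^{-\iota}\le1/(2T^2)$. Summing over $w\ge1$ shows that (3) holds for all blocks with probability at least $1-T^{-2}$.

**Step 4: all allocations.** Split $\boldsymbol k\in\mathcal K(\boldsymbol d)$ into blocks $\boldsymbol x^1,\dots,\boldsymbol x^p$ with disjoint supports, where $p\le\log_2(2B)\le\iota/\ln2$. Telescoping the product in (1) gives
$$\hat r(\boldsymbol k)-r(\boldsymbol k)=\sum_{j=1}^p\sum_u\sigma_u\big(\hat Q_u(\boldsymbol x^j)-Q_u(\boldsymbol x^j)\big)\prod_{l<j}\big(1-\hat Q_u(\boldsymbol x^l)\big)\prod_{l>j}\big(1-Q_u(\boldsymbol x^l)\big).$$
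For fixed $j$, write the product over $l\ne j$ as $1-y_u$. Both $\sum_uQ_u(\boldsymbol x^l)$ and $\sum_u\hat Q_u(\boldsymbol x^l)$ are at most $|\boldsymbol x^l|$, so $y\in Y$. The $j$-th term is therefore at most $D(\boldsymbol x^j)$ in absolute value. By (3) and the Cauchy–Schwarz inequality,
$$|\hat r(\boldsymbol k)-r(\boldsymbol k)|\le2B\sqrt{p/M}+B\sqrt{\iota/M}\le4B\sqrt{\iota/M}.\qquad\blacksquare$$

### A.3 Proof of Lemma 2

Fix $(i,u,b)$ with $M=M_i(b)\ge1$, and write $p=P_{i,u}(b)$ and $\hat p=\hat P_{i,u}(b)$. Since $M\hat p$ is binomial, $\mathbb Ee^{\theta M\hat p}\le\exp(Mp(e^\theta-1))$ for every real $\theta$. By Markov's inequality, with probability at least $1-e^{-\iota}$,
$$\theta\hat p\le p(e^\theta-1)+\iota/M.$$
Take $\theta=\ln(1+\gamma)$ and $\theta=-\gamma$. Both $\ln(1+\gamma)$ and $1-e^{-\gamma}$ are at least $\gamma(1-\gamma)$, so
$$(1-\gamma)\hat p\le p+\frac{\iota}{\gamma M},\qquad\hat p\ge(1-\gamma)p-\frac{\iota}{\gamma M}.$$
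These hold for all triples except with probability $2mnBe^{-\iota}\le T^{-2}$. As $P_{i,u}$ is nondecreasing, (2) then gives
$$P_{i,u}(b)\ge\underline P_{i,u}(b)\ge(1-2\gamma)P_{i,u}(b)-\frac{2\iota}{\gamma M_i(b)}\qquad(b\ge1).$$
The left inequality implies $\underline r\le r$. The right inequality and the properties of $\phi$ imply
$$\phi\big((\underline P_{i,u}(k_i))_i\big)\ge\phi\big((P_{i,u}(k_i))_i\big)-2\gamma-\frac{2\iota}\gamma\sum_{i\in\operatorname{supp}\boldsymbol k}\frac1{M_i(k_i)}.$$
Multiply by $\sigma_u$ and sum over $u$. $\blacksquare$

## B Proofs for Offline Planning

### B.1 Proof of Lemma 3

After line 2 of a probe, $U\ge f(\boldsymbol k)-\varepsilon$. Acceptance therefore gives
$$(8\varepsilon/\xi)h_q(\boldsymbol k)\ge U+3\varepsilon-f(\boldsymbol k)\ge2\varepsilon,$$
which proves (a).

A probe changes only $U$ and $\boldsymbol g$. An update sets $U=f(\boldsymbol k)-\varepsilon\le r(\boldsymbol k)$, so (S1) persists. Since $U$ never decreases, (S2) persists too.

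From the first probe on, we have $U\ge\xi r^*-2\varepsilon$. This is immediate if $U\ge\xi r^*$ at the start. Otherwise (S2) applies, and the probe with $q=0$ finds $\boldsymbol k$ with $f(\boldsymbol k)\ge\xi f(\boldsymbol k^*)\ge\xi r^*-\varepsilon$. It follows that $\Delta_{\boldsymbol g}\le2\varepsilon$. For an accepted $\boldsymbol k$, using $h_q\le1$,
$$r(\boldsymbol k)\ge f(\boldsymbol k)-\varepsilon\ge U+2\varepsilon-8\varepsilon/\xi\ge\xi r^*-8\varepsilon/\xi.$$
This proves (b).

Finally, suppose $U<\xi r^*$ after a probe and $h_q(\boldsymbol k^*)\ge1/2$. By (S2) and the oracle guarantee,
$$F(\boldsymbol k)\ge\xi F(\boldsymbol k^*)\ge\xi(r^*-\varepsilon)+4\varepsilon>U+3\varepsilon.$$
So the probe accepted, which proves (c). $\blacksquare$

### B.2 Proof of Lemma 4

A probe at level $b$ in layer $i$ has $h_q(\boldsymbol k)=\mathbb I\{k_i\ge b\}$. By Lemma 3(a), acceptance implies $k_i\ge b$. Thus $k_i^{(i)}\ge d_i'\ge1$, and the support of $\boldsymbol k^{(i)}$ can lie in $I$ only if $i\in I$. This gives the first two claims.

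If $U<\xi r^*$ at the end, the same held throughout. Initially $\mathrm{hi}=d_i+1>k_i^*$ by (S2). Every rejected level also exceeds $k_i^*$, by Lemma 3(c). Hence $d_i'=\mathrm{hi}-1\ge k_i^*$ at termination. $\blacksquare$

### B.3 Proof of Lemma 5

We have $1-h_q(\boldsymbol k)=\prod_i(1+\beta_i(k_i)/m)^{-1}$ and $h_q(\boldsymbol k)\le\sum_iq_i(k_i)$. Therefore
$$\frac{\beta(\boldsymbol k)}{m+\beta(\boldsymbol k)}\le h_q(\boldsymbol k)\le\frac{\beta(\boldsymbol k)}m.\tag{4}$$

**Length of the list.** Consider a rejection, a layer $i$ and a scale $\lambda$. The levels $b$ with $\beta_i(b)\le\lambda$ form an initial segment. If it is nonempty, its bids at scale $\lambda$ sum to at most the value of $\beta_i$ at its last level, which is at most $\lambda$. These bids thus increase by at most $1$ in total. So a rejection adds at most $L$ to the total bid of each layer.

The total bid of the layers in $I$ starts at no more than $L|I|$, gains at most $JL|I|$, and stays nonnegative. Acceptances never increase it. An accepted $\boldsymbol k$ with support in $I$ lowers it by $\beta(\boldsymbol k)/2$, which is at least $\xi m/8$ by Lemma 3(a) and (4). The number of such acceptances is at most
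$$\frac{8(1+J)L|I|}{\xi m}\le\frac{168LN|I|}{\xi}.$$

**Coverage of $\boldsymbol k^*$.** Suppose $U<\xi r^*$ at the end, and hence throughout. By Lemma 3(c) and (4), $\beta(\boldsymbol k^*)<m$ at each rejecting probe. Let $\bar\beta_i$ be the average of $\beta_i(k_i^*)$ over these $J$ probes, so that $\sum_i\bar\beta_i<m$.

For $i\in\operatorname{supp}\boldsymbol k^*$, let $\lambda_i$ be the least power of two that is at least $\max\{1,2\bar\beta_i\}$. Since $2m\le2^{L-1}<4m$, this is one of the available scales, and $\lambda_i<4m$. Also $\lambda_i\le1+4\bar\beta_i$, so $\sum_i\lambda_i\le5m$.

Follow the bid $a_{i,k_i^*,\lambda_i}$, which starts at $1/B$. By Markov's inequality, $\beta_i(k_i^*)\le\lambda_i$ at no fewer than $J/2$ rejections. Each of these multiplies the bid by $1+1/\lambda_i\ge2^{1/\lambda_i}$. The bid is halved exactly $C_i(k_i^*)$ times. It is raised only when it is at most $\lambda_i$, so it never exceeds $\lambda_i+1\le8m$. Taking logarithms,
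$$C_i(k_i^*)\ge\frac J{2\lambda_i}-\log_2(8mB)\ge\frac J{4\lambda_i},$$
where the last step uses $J/(4\lambda_i)\ge N\ge\log_2(8mB)$. Consequently,
$$\sum_{i\in\operatorname{supp}\boldsymbol k^*}\frac1{C_i(k_i^*)}\le\frac4J\sum_i\lambda_i\le\frac{20m}J=\frac1N.\qquad\blacksquare$$

## C Regret Analysis for Overlapping MuLaNE

### C.1 Soundness of All Phases

**Lemma 6.** *With probability at least $1-1/T$, every phase of Algorithm 3 starts in a sound state.*

*Proof.* The initial state is sound because $f\equiv0$, $U=0$ and $r^*\le R=\varepsilon_0$.

Suppose phase $s$ starts in a sound state and is completed. Given the earlier history, its list $S$ is fixed and its walks are fresh and independent. Lemma 1 or Lemma 2 therefore applies, with conditional failure probability at most $T^{-2}$. Assume its conclusion holds. We check soundness at accuracy $\varepsilon_{s+1}=\varepsilon_s/2$. The condition $U\le r(\boldsymbol g)$ holds by Lemma 3.

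**Case 1: large network.** By Lemma 4, each layer with $d_i'\ge1$ has $M=4^sN$ walks of length at least $d_i'$. On $\mathcal K(\boldsymbol d')$, Lemma 1 gives
$$|\hat r-r|\le4B\sqrt{\iota/(4^sN)}\le\varepsilon_s/2.$$
This proves (S1). If $U<\xi r^*$, Lemma 4 also gives $\boldsymbol k^*\le\boldsymbol d'$, and (S2) follows.

**Case 2: small network.** Here $\boldsymbol d=\boldsymbol c$ throughout, and $\underline r\le r$ gives (S1). If $U<\xi r^*$, apply Lemmas 2 and 5 with $M_i(b)=4^sC_i(b)$ and $\gamma=2^{-s}/8$:
$$r^*-\underline r(\boldsymbol k^*)\le2\gamma n+\frac{2n\iota}{\gamma4^sN}\le\frac{\varepsilon_s}4+\frac{\varepsilon_s}4.$$
This proves (S2).

A union bound over at most $T$ completed phases finishes the proof. $\blacksquare$

### C.2 Proof of Theorem 1

We have $\operatorname{Reg}(T)\le\mathbb E\sum_t\Delta_{\boldsymbol k_t}$. The failure event of Lemma 6 contributes at most $\Delta_{\max}$, so assume that all phases start in sound states. Put
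$$x_s=8\varepsilon_s/\xi,\qquad I_s=\{i:\Delta^i\le x_s\}.$$
By Lemma 3(b) and the monotonicity of $r$, every full allocation played in phase $s$ has gap at most $x_s$.

Suppose such an allocation $\bar{\boldsymbol k}$ has a positive gap. By the definition of $\Delta^i$, its support is a nonempty subset of $I_s$. The allocation $\boldsymbol k\le\bar{\boldsymbol k}$ from which it came is then also supported in $I_s$. Lemmas 4 and 5 bound the number of such entries of $S$. Adding the $4^sN$ plays of $\boldsymbol g$ when $I_s\ne\emptyset$, we find that at most $\kappa N4^s|I_s|$ rounds of the phase have a positive gap.

Since $4^s=64R^2/(\xi x_s)^2$, the gaps in phase $s$ sum to at most
$$\kappa N4^s|I_s|\,x_s=\frac{H|I_s|}{2x_s}.\tag{5}$$
The numbers $x_s$ halve from phase to phase, so $\sum_{s:x_s\ge x}1/x_s\le2/x$ for every $x>0$.

**Distribution-dependent bound.** Summing (5) over phases gives at most
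$$\sum_{i=1}^m\ \sum_{s:x_s\ge\Delta^i}\frac H{2x_s}\le\sum_{i=1}^m\frac H{\Delta^i}.$$

**Distribution-independent bound.** Fix $x>0$. Phases with $x_s<x$ contribute at most $xT$. By (5), the others contribute at most $Hm/x$. Take $x=\sqrt{Hm/T}$.

**Computation.** A completed phase $s$ lasts at least $4^sN$ rounds, so there are $O(\log(2T))$ phases. SEARCH makes at most $m\lceil\log_2(B+1)\rceil$ probes, and AUCTION at most $J+168LNm/\xi$. Each probe makes one oracle call. The remaining work consists of updating at most $mBL$ bids and the tables of the visited nodes. $\blacksquare$

## D Proof of the Regret Lower Bounds

We use the standard change-of-measure method (Lai and Robbins, 1985), in the following form.

**Fact 3** (Bretagnolle–Huber; Lattimore and Szepesvári, 2020, Theorem 14.2). *For probability measures $\mathbb P,\mathbb Q$ and any event $A$, $\mathbb P(A)+\mathbb Q(A^c)\ge\frac12e^{-\mathrm{KL}(\mathbb P,\mathbb Q)}$.*

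### D.1 The Instances

Fix $\boldsymbol\theta\in[1,2]^m$. Every layer has the same nodes $v_0,\dots,v_\ell$, where $\ell+1\le n$. Node $v_0$ has weight $0$ and the others have weight $1$. Walker $i$ starts at $v_0$. At each transition it stays there with probability $e^{-\theta_i/B}$, and otherwise moves to $v_1$. From $v_1$ it follows the path to $v_\ell$, which has a self-loop.

Walker $i$ visits $v_j$ within $k_i$ steps exactly when it leaves $v_0$ in one of its first $(k_i-j)_+$ transitions. Hence
$$r(\boldsymbol k)=\sum_{j=1}^\ell\big(1-e^{-\psi_j(\boldsymbol k)}\big),\qquad\psi_j(\boldsymbol k)=\frac1B\sum_i\theta_i(k_i-j)_+\in[0,2].$$
Let $\theta^*=\max_i\theta_i$. Since $(k_i-j)_+\le k_i(1-j/B)$, giving the whole budget to a best layer maximizes every $\psi_j$, with value $\theta^*(1-j/B)$. The slope of $1-e^{-\psi}$ is at least $e^{-2}$ on $[0,2]$, and $j\le B/2$. Therefore
$$\Delta_{\boldsymbol k}\ge\frac{\ell}{2e^2}\Big(\theta^*-\sum_i\frac{\theta_ik_i}B\Big).\tag{6}$$

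### D.2 Proof of Theorem 2

Take $0<\delta\le1/2$ and put $\rho=\ell\delta/(2e^2)$. Instance $1$ has $\boldsymbol\theta=(1+\delta,1,\dots,1)$. For $i\ge2$, instance $i$ is the same except that $\theta_i=1+2\delta$. Subscripts on $\mathbb P$, $\mathbb E$ and $\operatorname{Reg}$ indicate the instance.

Let $\tau_i=\sum_tk_{t,i}/B$, so that $\sum_i\tau_i\le T$. By (6), the total gap is at least $\rho(T-\tau_1)$ in instance $1$, and at least $\rho\tau_1$ in instance $i\ge2$.

A walk of length $k_i$ can be generated from at most $k_i$ independent Poisson variables of mean $\theta_i/B$, by leaving $v_0$ at the first nonzero one. For $\theta,\theta'\ge1$,
$$\mathrm{KL}\big(\mathrm{Poi}(\theta/B),\mathrm{Poi}(\theta'/B)\big)=\frac{\theta\ln(\theta/\theta')+\theta'-\theta}B\le\frac{(\theta-\theta')^2}B.$$
The chain rule and data processing then give $\mathrm{KL}(\mathbb P_1,\mathbb P_i)\le4\delta^2\,\mathbb E_1\tau_i$ for the laws of the whole history. Fact 3 with $A=\{\tau_1\le T/2\}$ yields
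$$\operatorname{Reg}_1(T)+\operatorname{Reg}_i(T)\ge\frac{\rho T}4\exp\big(-4\delta^2\,\mathbb E_1\tau_i\big).\tag{7}$$

**Part (a).** Set $\delta=\frac12\sqrt{(m-1)/T}$, and choose $i\ge2$ with $\mathbb E_1\tau_i\le T/(m-1)$. The right side of (7) is at least $\ell\sqrt{(m-1)T}/(16e^3)$. One of the two regrets is at least half of this.

**Part (b).** Fix any $0<\delta\le1/B$ and consider instance $1$. For a consistent learner, taking logarithms in (7) gives $\liminf_T\mathbb E_1\tau_i/\ln T\ge1/(4\delta^2)$ for each $i\ge2$. Since $T-\tau_1\ge\sum_{i\ge2}\tau_i$,
$$\liminf_{T\to\infty}\frac{\operatorname{Reg}_1(T)}{\ln T}\ge\frac{(m-1)\rho}{4\delta^2}=\frac{(m-1)\ell^2}{16e^4\rho}.\tag{8}$$

It remains to compare $\rho$ with the gaps. Let $\boldsymbol k$ be full with $k_1<B$. If $k_1=0$, then $\Delta_{\boldsymbol k}\ge\rho$ by (6). Otherwise every entry is at most $B-1$, and
$$\sum_i(k_i-j)_+\le B-j-1\qquad(1\le j\le\ell).$$
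Indeed, this is clear if at most one term is positive, and the sum is at most $B-2j$ if two or more are. So every $\psi_j(\boldsymbol k)$ is at least $1/B\ge\delta$ below its maximum, and $\Delta_{\boldsymbol k}\ge\ell\delta/e^2\ge\rho$.

Thus $\rho\le\Delta^i<\infty$ for every $i$, and $\sum_i1/\Delta^i\le m/\rho\le2(m-1)/\rho$. Substituting into (8) proves the claim. $\blacksquare$
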